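# A classical-quantum gap can require superpolynomially many outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanna, Pusey and Colbeck found non-classical quantum correlations in the last unresolved causal structure of up to six nodes, using variables with at most four values. Here we ask how many values are needed in general. For every sufficiently large $m$ we give a causal structure with $2m+3$ nodes that has a classical-quantum gap, but in which every distribution is classical unless one particular variable takes more than $2^{\kappa m^{1/25}}$ values. The constant $\kappa>0$ is absolute, and the other variables may have any finite number of values. In the same structure, $2^{O(m\log m)}$ values suffice for a gap. The example also disproves a conjecture of Ansanelli, Wolfe and Spekkens that inequality constraints, when present, already appear for binary variables. For the six-node structure, we show that two values per variable are necessary and sufficient.

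## I. Introduction

A causal structure restricts the joint distribution of its observed variables, and the restrictions can depend on whether its latent nodes are classical or quantum. When some quantum distribution has no classical explanation, the structure is said to have a classical-quantum gap. Bell's theorem [1] gave the first example. Henson, Lal and Pusey [2] reduced the question for up to six nodes to 21 cases. Khanna, Pusey and Colbeck (KPC) [3] settled the last open one, which they call $G_1$, by adapting a method of Fritz [4] that places a Bell test inside the structure.

The definition of a gap allows the observed variables to take any finite number of values, but very few are needed in the standard examples. Bits suffice in the Bell [5] and Unrelated Confounders [6] structures, and a computer-assisted binary example is now known for the triangle [7]. The Instrumental structure has no gap with bits [2], but has one when the instrument takes three values [8, 9]. The construction of KPC uses three bits and one four-valued variable. We know of no earlier structure for which more than three values were shown to be necessary. If small alphabets always sufficed, the classification could be continued beyond six nodes by examining only those.

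Our main result is that they do not. The number of values needed can grow faster than any polynomial in the number of nodes. Moreover, below our bound the structures we construct realise *every* distribution classically, so they show no constraint of any kind.

This also answers a classical question. A causal structure is called non-algebraic if it imposes constraints beyond conditional independence [10], in which case it imposes inequality constraints [11]. Ansanelli, Wolfe and Spekkens conjectured that every non-algebraic structure imposes inequality constraints when all its observed variables are binary (Conjecture 1 of [12]). Our structures are counterexamples, and remain so if "binary" is replaced by any polynomial bound.

The classical simulation draws on three ideas from other areas: majority votes in which each voter has little influence [13], rounding schemes with few possible outputs near each point [14, 15], and Walker's alias method for sampling [16]. The quantum construction combines Fritz's method with parallel repetition [17]. In Section IV we return to $G_1$ and reduce the alphabets of KPC to the smallest possible.

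## II. Correlations within a causal structure

All observed variables take finitely many values, and logarithms are to base 2.

**Definition 1** (Causal structure). A *causal structure* is a directed acyclic graph whose nodes are either observed or latent. As in [3], latent nodes have no parents. We also call them *sources*.

**Definition 2** (Classical compatibility). A distribution is *classically compatible* with a causal structure if it can be generated as follows. The sources carry independent random variables, and each observed variable is a function of its parents and of private randomness.

The sources may be taken to be finite [18]. If a node has a latent parent, its private randomness can be included in that parent.

**Definition 3** (Quantum compatibility). A distribution is *quantum compatible* with a causal structure if it can be generated as follows. Each source independently prepares a state with one subsystem for each child. Each observed variable is the outcome of a measurement on the subsystems it receives, and the measurement may depend on its observed parents.

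**Definition 4** (The causal structure $H_m$). For $m\ge3$, $H_m$ has latent nodes $A_1,\dots,A_m,B$ and the following observed nodes.

| Node | Observed parents | Latent parents |
|---|---|---|
| $F$ | none | $A_1,\dots,A_m$ |
| $C$ | $F$ | $B$ |
| $D_k$, for $1\le k\le m-1$ | $C,D_1,\dots,D_{k-1}$ | $B$ and all $A_i$ with $i\ne k$ |
| $D_m$ | $C,D_1,\dots,D_{m-2}$ | $B$ and all $A_i$ with $i\ne m$ |

We write $D=(D_1,\dots,D_m)$ and call its values *strings*. Two strings *first differ at $k$* if they agree before position $k$ and disagree at position $k$.

The structure is modelled on $G_1$. There, two nodes act in sequence, both see $C$, and each misses one of the two sources of $F$. In $H_m$ the sequence is longer, its last two nodes do not communicate, and $C$ may depend on $F$ and on an extra source $B$.

## III. Results

**Theorem 1.** *There are constants $\kappa,\kappa'>0$ such that the following hold for all sufficiently large $m$.*

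*(a) Every distribution $P(FCD)$ in which $F$ takes at most $2^{\kappa m^{1/25}}$ values is classically compatible with $H_m$.*

*(b) Some distribution in which each variable takes at most $2^{\kappa' m\log m}$ values is quantum compatible, but not classically compatible, with $H_m$.*

Any two observed nodes of $H_m$ are joined by an edge or share a source, so $H_m$ implies no conditional independences among them. Part (b) therefore shows that $H_m$ is non-algebraic, and part (a) then disproves the conjecture of [12].

The difficulty in (a) is that $F$ must be generated from the sources $A_k$, each of which is hidden from some node. If changing $A_k$ alone leaves $C,D_1,\dots,D_{k-1}$ unchanged, it must leave $D_k$ unchanged too. We generate $F$ by many majority votes, so that each $D_k$ usually knows $F$ and otherwise has few candidates for it. Using $B$ as a key, $C$ resolves most of the remaining ambiguity without altering its own distribution. A fixed-point argument then makes the simulation exact. For (b), we take $F$ so large that $C$ carries too little information to help.

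The theorem follows from two lemmas.

**Lemma 1.** *There is a constant $\kappa_0$ such that, for all sufficiently large $n$ and all $m\ge\kappa_0n^{25}$, every distribution in which $F$ takes at most $2^n$ values is classically compatible with $H_m$.*

**Lemma 2.** *For every $m\ge3$ there is a distribution, with $2^{O(m\log m)}$ values per variable, that is quantum compatible but not classically compatible with $H_m$.*

### A. Preparations for Lemma 1

Until the end of Section III C, $n$ is sufficiently large and

$$
N=2^n,\quad t=3n,\quad j=t+1,\quad q=5j^2,\quad \beta=20j^5,\quad u=\beta j^2,
$$

$$
w=12u+4,\quad J=nj+1,\quad \varepsilon=\frac1{16J},\quad \ell=\left(\frac{3t(jw+1)}{\varepsilon}\right)^2 .
$$

Thus $\ell=O(n^{22})$. We assume that $m\ge4j^2t\ell+2$, a quantity that is $O(n^{25})$.

Fix the distribution $P$. Discard the values of $F$ that have probability zero, and put $p_f=P(F=f)$. Let $T_f$ consist of the $q$ most likely values of $C$ given $F=f$, with ties broken arbitrarily. If $C$ has fewer than $q$ values, $T_f$ contains all of them.

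The first step lets $C$ distinguish values of $F$ that have different colours.

**Lemma 3.** *For any colouring $\chi$ of the values of $F$ with $q$ colours, there is a random list $(c_f)_f$ such that $c_f$ has distribution $P(C|f)$ and*

$$
c_f=c_{f'}\ \text{ and }\ \chi(f)\ne\chi(f')\quad\Longrightarrow\quad c_f\in T_f\cup T_{f'} .
$$

*Proof.* Give each value $c$ of $C$ an independent uniform colour $\psi(c)$. Call $c$ *allowed* for $f$ if $c\in T_f$ or $\psi(c)=\chi(f)$. By the weighted form of Hall's theorem [19], $\psi$ can be coupled to a sample $c_f$ from $P(C|f)$ that is always allowed, provided that

$$
P(C\in S|f)\le\Pr[\text{some element of $S$ is allowed for $f$}]
$$

for every set $S$. If $S$ meets $T_f$, the right side is 1. If $S$ is nonempty and disjoint from $T_f$, then $T_f$ has $q$ elements, each at least as likely as any element of $S$. Hence

$$
P(C\in S|f)\le\frac{|S|}{|S|+q}\le1-\left(1-\frac1q\right)^{|S|},
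$$

and the last expression is the required probability. Now sample the $c_f$ independently given $\psi$. If $c_f=c_{f'}\notin T_f\cup T_{f'}$, then $\chi(f)=\psi(c_f)=\chi(f')$. ∎

Next we choose which sources to use. A *restriction* $\Phi$ assigns a set $\Phi(f,f')$ of at most $\beta$ indices to each unordered pair of values of $F$, including pairs with $f=f'$.

**Lemma 4.** *There are a set $K\subseteq\{1,\dots,m-2\}$ of size $t\ell$ and a restriction $\Phi$ with the following property. Let $f\ne f'$, and let $c\in T_f\cup T_{f'}$ satisfy $P(c|f)P(c|f')>0$. Then independent samples from $P(D|fc)$ and $P(D|f'c)$ first differ at an index in $K\setminus\Phi(f,f')$ with probability at most $1/j^2$.*

*Proof.* For each such triple $(f,f',c)$, let $\pi(k)$ be the probability that the samples first differ at $k$. Put $k$ in $\Phi(f,f')$ if $\pi(k)>1/(2j^3)$ for one of the at most $2q$ choices of $c$. Since $\sum_k\pi(k)\le1$, we have $|\Phi(f,f')|\le4qj^3=\beta$. Set $\Phi(f,f)=\emptyset$.

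Take $t\ell$ disjoint groups of $4j^2$ indices from $\{1,\dots,m-2\}$. Form $K$ by picking one index from each group, uniformly and independently. For a fixed triple,

$$
X=2j^3\sum_{k\in K\setminus\Phi(f,f')}\pi(k)
$$

is a sum of independent variables in $[0,1]$, and $\mathbb EX\le j/2$. Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^X\le e^j$, and so $\Pr[X>2j]\le e^{-j}$. There are at most $2qN^2<e^j$ triples, so some $K$ has $X\le2j$ for all of them. ∎

Only $B$ and the sources $A=(A_k)_{k\in K}$ will be used. We call the values of $A$ *points*. The distance between two points is the number of coordinates in which they differ, and they are *$k$-neighbours* if they differ only in coordinate $k$.

A function $g$ from points to values of $F$ is *sparse* if it takes at most $j$ values on every ball of radius $2u+1$. Given a restriction $\Psi$, we *link* two $k$-neighbours $a,a'$ if $k\in\Psi(g(x),g(x'))$ for some $x$ within distance $u$ of $a$ and some $x'$ within distance $u$ of $a'$. The connected components of the resulting graph are the *$(g,\Psi)$-clusters*.

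**Lemma 5.** *Let $g$ be sparse, and let $W$ be the set of its values on the ball of radius $2u+1$ about $a$. Every point in the cluster of $a$ agrees with $a$ outside $U=\bigcup_{f,f'\in W}\Psi(f,f')$. In particular, the cluster lies within distance $u$ of $a$, and $g$ takes at most $j$ values on it.*

*Proof.* We have $|U|\le\beta j^2=u$. Suppose that a point agrees with $a$ outside $U$ and is linked to a $k$-neighbour. The two points witnessing the link are within distance $2u+1$ of $a$, so $k\in U$. The claim follows by induction along paths of links. ∎

### B. Generating $F$

**Lemma 6.** *With $K$ and $\Phi$ as in Lemma 4, there are independent finite variables $(A_k)_{k\in K}$, a sparse function $\varphi$, and a colouring $\chi$ with $q$ colours, such that:*

1. *$\Pr[\varphi(A)=f]=p_f$ for every $f$.*
2. *If $\varphi$ takes different values $f,f'$ on two $k$-neighbours, then $\chi(f)\ne\chi(f')$ and $k\notin\Phi(f,f')$.*
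3. *For every restriction $\Psi$ and every $f$, the probability that $\varphi(A)=f$ and $\varphi$ is not constant on the $(\varphi,\Psi)$-cluster of $A$ is at most $p_f/(2J)$.*

*Proof.* **Step 1: a sparse function.** Let each $A_k$ contain a uniform sign $\pm1$. Further components are added in Step 4, and until then points are just lists of signs. Split $K$ into $t$ blocks of size $\ell$, and let $s_i$ be the sum of the signs in block $i$.

There are only $t$ sums, so there is a least $\theta\in\{0,\dots,t\}$ such that none of them lies in $[\theta w,(\theta+1)w)$. Define

$$
\Sigma(a)=\{i:s_i\ge\theta w\}\subseteq\{1,\dots,t\}.
$$

This map has the following property:

$$
\text{if $a,a'$ are within distance $6u+2$, then one of $\Sigma(a),\Sigma(a')$ contains the other.}\tag{1}
$$

Indeed, corresponding sums differ by at most $w$. If $\theta\le\theta'$ and $i\in\Sigma(a')$, then $s_i'\ge(\theta'+1)w$, so $s_i\ge\theta w$.

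Identify subsets $\sigma\subseteq\{1,\dots,t\}$ with $t$-bit words in lexicographic order. We label them with values of $F$. To each $f$ with $p_f\ge2^{-t}$ assign, as its weight, the largest power of two not exceeding $\min(1,4p_f)$. These values have total probability at least $1/2$, so the weights sum to at least 1. Each weight is at least $2^{-t}$.

List the weights in non-increasing order. Each partial sum is a multiple of the next weight, so one partial sum equals 1. Give the values listed up to that point consecutive intervals of words, of relative sizes equal to their weights. Each interval consists of all words with a certain prefix, which we call the *codeword* of the value. The resulting labelling $h$ satisfies

$$
|h^{-1}(f)|\le4p_f2^t\quad\text{for every $f$}.\tag{2}
$$

A chain of subsets of $\{1,\dots,t\}$ has at most $j$ members, so (1) shows that $g=h\circ\Sigma$ is sparse.

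**Step 2: removing the forbidden dependences.** Choose a representative of each $(g,\Phi)$-cluster. Let $\widetilde\Sigma(a)$ be the value of $\Sigma$ at the representative of the cluster of $a$, and put $\varphi_0=h\circ\widetilde\Sigma$. By Lemma 5, each point is within distance $u$ of its representative. By (1), the values of $\widetilde\Sigma$ on a ball of radius $2u+1$ therefore form a chain, so $\varphi_0$ is sparse.

Suppose that $\varphi_0$ takes different values $f,f'$ on two $k$-neighbours. They lie in different clusters, so $k\notin\Phi(f,f')$, since otherwise their representatives would witness a link. Also, the codewords of $f$ and $f'$ are distinct prefixes of nested sets. They must therefore differ in length or in their number of ones.

**Step 3: cores.** For each $\sigma$, put $e_i=1$ if $i\in\sigma$ and $e_i=-1$ otherwise. We will *omit* exactly $3\beta$ coordinates from each block, with the choice depending on $\sigma$ and made in Step 4. Let $s_i^\sigma$ be the sum of the remaining signs in block $i$. Define

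$$
V_\sigma=\{\widetilde\Sigma=\sigma\},\qquad Z_\sigma=\{e_is_i^\sigma\ge2w\text{ for all }i\},\qquad Z_\sigma^\circ=\{e_is_i\ge4w\text{ for all }i\}.
$$

We call $Z_\sigma$ a *core*. Two facts hold whichever coordinates are omitted.

- Every point within distance $4u+2$ of $Z_\sigma$ lies in $V_\sigma$. Its representative has $e_is_i\ge2w-3\beta-2(5u+2)\ge w$ for all $i$, and hence has $\theta=0$ and $\Sigma=\sigma$.
- Every point within distance $2u+1$ of $Z_\sigma^\circ$ lies in $Z_\sigma$, because $4w-3\beta-2(2u+1)\ge2w$.

In particular, the cores are disjoint. By symmetry they have a common probability $z\le2^{-t}$, which does not depend on the omitted coordinates.

On $V_\sigma$ we have $e_is_i\ge-tw-2u\ge-jw$ for all $i$. Put $\gamma=\Pr[|s_i|\le jw]$. A sum of $\ell$ uniform signs takes each value with probability at most $\ell^{-1/2}$, so $\gamma\le(jw+1)/\sqrt\ell=\varepsilon/(3t)$. Therefore

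$$
\Pr[V_\sigma\setminus Z_\sigma^\circ]\le2^{-t}\left((1+\gamma)^t-(1-\gamma)^t\right)\le\varepsilon2^{-t},
\qquad z\ge2^{-t}(1-\gamma)^t\ge2^{-t-1}.\tag{3}
$$

**Step 4: correcting the probabilities.** We keep $\varphi_0$ outside the cores. There it gives the value $f$ with probability

$$
o_f=\sum_{\sigma:\,h(\sigma)=f}\left(\Pr[V_\sigma]-z\right)\le4\varepsilon p_f,\tag{4}
$$

by (2) and (3). The cores must supply the remainders $r_f=p_f-o_f$. These satisfy $r_f\ge p_f/2$ and $\sum_fr_f=2^tz$.

Let $f_0$ be a most likely value. Then $r_{f_0}/z\ge2^t/(2N)\ge N$, so $\sum_{f\ne f_0}\lceil r_f/z\rceil\le2^t$. Allocate consecutive intervals of $\lceil r_f/z\rceil$ words to the values $f\ne f_0$, and allocate the remaining words to $f_0$. Write $v(\sigma)$ for the value to which $\sigma$ is allocated.

Now choose the coordinates omitted for $\sigma$ so that they include $K\cap\Phi(f,f')$ for all distinct $f,f'\in\{h(\sigma),v(\sigma),f_0\}$. There are at most three such pairs, so this is possible.

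For each $\sigma$ with $v(\sigma)=f\ne f_0$, add an independent *$\sigma$-coin* to every $A_k$ that is not omitted for $\sigma$. Give these coins a common bias such that at least one shows heads with probability $r_f/(z\lceil r_f/z\rceil)$. Define

$$
\varphi(a)=\begin{cases}
v(\sigma)&\text{if $a\in Z_\sigma$ and some $\sigma$-coin shows heads,}\\
f_0&\text{if $a\in Z_\sigma$ and no $\sigma$-coin shows heads,}\\
\varphi_0(a)&\text{if $a$ is in no core.}
\end{cases}
$$

Each $f\ne f_0$ has probability $o_f+r_f=p_f$. Normalisation gives the same for $f_0$, proving property 1.

**Step 5: sparsity and property 2.** A ball of radius $2u+1$ that meets $Z_\sigma$ lies in $V_\sigma$, so $\varphi$ takes only the values $h(\sigma),v(\sigma),f_0$ on it. On a ball that meets no core, $\varphi=\varphi_0$. Thus $\varphi$ is sparse.

Consider the graph on the values of $F$ with an edge $\{h(\sigma),v(\sigma)\}$ whenever these two values differ. The level sets of $h$ and $v$ are intervals. So, as $\sigma$ runs through the words for which both lie in a given set of $\nu$ values, each of $h$ and $v$ changes at most $\nu-1$ times. Those $\nu$ values hence span at most $2\nu-1$ edges. Every subgraph therefore has a vertex of degree at most three, and the graph has a proper colouring with four colours.

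Let $\chi(f)$ record this colour, the length of the codeword of $f$ and its number of ones, using $(0,0)$ for the last two if $f$ has no codeword. Give $f_0$ a separate colour. This uses at most $4j^2+1\le q$ colours.

Suppose that two $k$-neighbours have values $f\ne f'$. If neither is in a core, Step 2 gives property 2. If one is in $Z_\sigma$, then both are in $V_\sigma$. So $f,f'\in\{h(\sigma),v(\sigma),f_0\}$, and their colours differ. Within $V_\sigma$, the value of $\varphi$ depends only on coordinates that are not omitted for $\sigma$. Hence $k$ is not omitted, and $k\notin\Phi(f,f')$.

**Step 6: property 3.** Call a point *mixed* if $\varphi$ is not constant on its $(\varphi,\Psi)$-cluster. We bound the probability of the mixed points with value $f$.

Points outside the cores contribute at most $4\varepsilon p_f$, by (4). By (3), $Z_\sigma\setminus Z_\sigma^\circ$ is at most a fraction $2\varepsilon$ of $Z_\sigma$. The coins are independent of the signs, so these sets together contribute at most $2\varepsilon p_f$.

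For $a\in Z_\sigma^\circ$, the ball of radius $2u+1$ about $a$ lies in $Z_\sigma$. By Lemma 5, the cluster of $a$ lies in $Z_\sigma$ and agrees with $a$ outside the fixed set

$$
U_\sigma=\Psi(v(\sigma),v(\sigma))\cup\Psi(v(\sigma),f_0)\cup\Psi(f_0,f_0).
$$

If $v(\sigma)=f_0$, then $a$ is not mixed. Otherwise there are two cases.

- If $f=v(\sigma)$, then $a$ can be mixed only if every $\sigma$-coin showing heads is in $U_\sigma$. Given that there is a head, a randomly chosen head is uniform among the $t(\ell-3\beta)$ coins. The conditional probability is therefore at most $3\beta/(t(\ell-3\beta))\le\varepsilon$. These points contribute at most $\varepsilon p_f$ in total.
- If $f=f_0$, the total probability of this value in all cores with $v(\sigma)\ne f_0$ is at most $Nz\le N^{-2}\le p_{f_0}/N\le\varepsilon p_{f_0}$.

The sum is at most $7\varepsilon p_f\le p_f/(2J)$. ∎

### C. The classical model

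*Proof of Lemma 1.* Take $K$ and $\Phi$ from Lemma 4, then $A,\varphi,\chi$ from Lemma 6, and then the random list $(c_f)_f$ from Lemma 3. The source $B$ contains this list, and we set

$$
F=\varphi(A),\qquad C=c_F .
$$

This reproduces $P(FC)$. From now on, condition on a list of positive probability and write $P_f=P(D|f\,c_f)$. It suffices to generate $D$ with distribution $P_f$ given $F=f$.

A *table* $y=(y^f)_f$ assigns a string to each value of $F$. Call it *good* for a set $W$ if the following holds for all $f,f'\in W$ with $c_f=c_{f'}$ and $\chi(f)\ne\chi(f')$: the strings $y^f$ and $y^{f'}$ do not first differ at an index in $K\setminus\Phi(f,f')$.

Draw the entries $y^f$ independently from the $P_f$. By Lemmas 3 and 4, the table is good for any given $W$ of size at most $j$ with probability at least $1/2$. There are at most $N^j$ such nonempty sets. Among $J$ independent tables, each of these sets therefore has a good table, except with probability at most $N^j2^{-J}=1/2$. Let $y_1,\dots,y_J$ be these tables conditioned on success. Then

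$$
\Pr[y_i^f=d]\le2P_f(d)\qquad(1\le i\le J).\tag{5}
$$

Independently, draw a table $y_0$ whose entries are independent with distributions $R_f$, to be chosen below. Include all $J+1$ tables in $B$.

Let $\Psi(f,f')$ be the set of indices at which $y_i^f$ and $y_{i'}^{f'}$ first differ for some $0\le i,i'\le J$. Since $(J+1)^2\le\beta$, this is a restriction. Assign a table to each $(\varphi,\Psi)$-cluster as follows.

- If $\varphi$ is constant on the cluster, use $y_0$.
- Otherwise, use the first of $y_1,\dots,y_J$ that is good for the set of values of $\varphi$ on the cluster. One exists by Lemma 5.

Let $\Delta(a)$ be the entry for $\varphi(a)$ in the table assigned to the cluster of $a$.

We claim that if $a,a'$ are $k$-neighbours with $c_{\varphi(a)}=c_{\varphi(a')}$, then $\Delta(a)$ and $\Delta(a')$ do not first differ at $k$. Suppose they do, and put $f=\varphi(a)$ and $f'=\varphi(a')$. Then $k\in\Psi(f,f')$, so $a$ and $a'$ are linked and use the same table. Their strings differ, so $f\ne f'$, and the table is good for a set containing both values. Property 2 of Lemma 6 gives $\chi(f)\ne\chi(f')$ and $k\in K\setminus\Phi(f,f')$. This contradicts goodness.

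The claim says that, for $k\in K$ and a fixed value of $B$, the $k$th entry of $\Delta(A)$ is determined by $C$, the earlier entries, and the sources $A_i$ with $i\ne k$. As $k\le m-2$, all of these are available to $D_k$. A node $D_k$ with $k\notin K$ sees every source in use and can compute $\Delta(A)$ directly. By induction on $k$, the nodes can therefore output $D=\Delta(A)$.

It remains to choose the $R_f$. Let $P'_f$ be the distribution of $\Delta(A)$ given $\varphi(A)=f$. By property 3, whatever the tables are, the conditional probability of using a table other than $y_0$ is at most $1/(2J)$. With (5), this gives

$$
P'_f(d)\le R_f(d)+\frac1{2J}\sum_{i=1}^J\Pr[y_i^f=d]\le R_f(d)+P_f(d).
$$

Hence $R_f+P_f-P'_f$ is a probability distribution. The map

$$
(R_f)_f\longmapsto(R_f+P_f-P'_f)_f
$$

thus takes a product of simplices into itself. It is polynomial, because the $R_f$ enter only through the distribution of $y_0$. By Brouwer's theorem it has a fixed point, and there $P'_f=P_f$ for all $f$. Making this choice for each list $(c_f)_f$ reproduces $P$ exactly. ∎

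### D. The quantum correlations

We use two known results. In the magic square game [20], two players receive independent uniform questions from $\{1,2,3\}$ and each answers with three bits. They can always win using two Bell pairs, but classically they win with probability at most $8/9$. By Raz's theorem [17], there is then a constant $\alpha>0$ such that classical players with shared randomness win all of $L$ parallel copies with probability at most $2^{-\alpha L}$.

*Proof of Lemma 2.* Put $L=\lfloor m\log m/\alpha\rfloor+1$, and consider the following quantum model.

1. The sources $A_m$ and $A_{m-1}$ carry uniform classical values $X\in\{1,2,3\}^L$ and $Y\in\{1,2,3\}^L$ respectively, and $F=(X,Y)$.
2. The source $B$ shares $2L$ Bell pairs between $D_{m-1}$ and $D_m$.
3. The variable $C$ is uniform on $\{1,\dots,m-1\}$ and ignores its parents.
4. If $C=k\le m-2$, then $D_k=(X,Y)$ and every other $D_i$ is blank.
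5. If $C=m-1$, then $D_1,\dots,D_{m-2}$ are blank. The last two nodes play the $L$ games on questions $X$ and $Y$, obtain winning answers $O$ and $O'$, and output $D_{m-1}=(X,O)$ and $D_m=(Y,O')$.

Each variable takes $2^{O(m\log m)}$ values. Suppose the resulting distribution has a classical model $Q$, which we may take to have finite sources and deterministic responses. In this proof, write $A=(A_1,\dots,A_m)$, $A'=(A_1,\dots,A_{m-2})$, and $A_{-k}$ for $A$ without $A_k$.

We first show that $A'$ says little about $F$. Since $B$ is independent of $A$ and $C$ is a function of $(F,B)$, the variable $C$ is uniform given any value $a$ of $A$ of positive probability. Let $k\le m-2$, and consider the response of $D_k$ to $C=k$ and to blank earlier outputs. It is a function of $a_{-k}$ and $B$, and it equals $F(a)$ with probability at least $1/(m-1)$ over $B$. So at most $m-1$ values of $F$ are possible given $a_{-k}$. By the chain rule and the independence of the sources,

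$$
I(F:A')=\sum_{k=1}^{m-2}I(F:A_k|A_1\dots A_{k-1})\le\sum_{k=1}^{m-2}I(F:A_k|A_{-k})\le(m-2)\log m .
$$

Let $Q^*$ be $Q$ conditioned on $C=m-1$, and use a star for quantities computed from it. The conditioning leaves the distribution of $A$ unchanged, and $Q^*\le mQ$ pointwise. It follows that

$$
I^*(F:B|A')\le I^*(A:B)\le\log m .
$$

Put $\Lambda=(A',B)$. Since $F$ is still uniform, we obtain

$$
H^*(F|\Lambda)\ge L\log9-(m-1)\log m .\tag{6}
$$

Now define $(X,O)$ and $(Y,O')$ in the classical model as the responses that $D_{m-1}$ and $D_m$ would give to $C=m-1$ and blank earlier outputs. Replace any response not of this form by a fixed one that is. The first pair is a function of $(\Lambda,A_m)$ and the second of $(\Lambda,A_{m-1})$, so under $Q$ they are independent given $\Lambda$. Under $Q^*$ they are the actual outputs, so $F=(X,Y)$ and all games are won.

The distribution

$$
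S(\lambda xyoo')=9^{-L}\,Q(\lambda)\,Q(o|x\lambda)\,Q(o'|y\lambda),
$$

with undefined conditionals chosen arbitrarily, describes a classical strategy for the $L$ games. Its winning probability is at most $2^{-\alpha L}$, so data processing for the relative entropy gives $\mathrm{KL}(Q^*\|S)\ge\alpha L$. On the other hand,

$$
\begin{aligned}
\mathrm{KL}(Q^*\|S)&\le\log m+\mathbb E^*\log\left(9^LQ(X|\Lambda)Q(Y|\Lambda)\right)\\
&\le\log m+L\log9-H^*(XY|\Lambda)\\
&\le m\log m .
\end{aligned}
$$

The three lines use $Q^*\le mQ$, Gibbs' inequality and (6), respectively. This contradicts the choice of $L$. ∎

## IV. The six-node causal structure

The structure $G_1$ of [3] has latent nodes $A,B$ and observed nodes $C,D,E,F$. The node $C$ has no parents, $D$ has parents $B,C$, the node $E$ has parents $A,C,D$, and $F$ has parents $A,B$. KPC take $F$ to consist of a measurement outcome together with a copy of $E$. The copy turns out to be unnecessary.

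**Theorem 2.** *For given numbers of values of $C,D,E,F$, the structure $G_1$ has a classical-quantum gap if and only if each number is at least two.*

*Proof.* Let $C\in\{0,1\}$ and $D,E,F\in\{\pm1\}$. Consider a classical model with $P(cd)>0$ and $P(e|cd)=1/2$ for all $c,d,e$, and write its responses as $D_c(b)$, $E_{cd}(a)$ and $F(a,b)$. Since $A$ is independent of $(C,D)$, each $E_{cd}(A)$ has mean zero.

Fix $b$, and put $E'=E_{1,D_1(b)}(A)$, $x=\mathbb E[F(A,b)]$ and $y=\mathbb E[E'F(A,b)]$. Then $|x\pm y|\le\mathbb E[1\pm E']=1$, so $D_0(b)x+D_1(b)y\le1$. Averaging over $b$ gives a form of the CHSH inequality [5]:

$$
\mathbb E[DF\,|\,C=0]+\mathbb E[DEF\,|\,C=1]\le1 .\tag{7}
$$

Now take the quantum model of [3], keeping only the measurement outcome in $F$. Explicitly, $C$ is uniform, $A$ is a uniform sign, $E=A$, and $B$ prepares $(|00\rangle+|11\rangle)/\sqrt2$. The node $F$ measures $\sigma_z$ if $A=1$ and $\sigma_x$ otherwise, while $D$ measures $(\sigma_z+(-1)^C\sigma_x)/\sqrt2$. The assumptions behind (7) hold, but each term on its left side equals $1/\sqrt2$. This gives a gap with bits, and hence with any larger alphabets.

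Conversely, every quantum compatible distribution has $F$ independent of $C$. If one variable is constant, there is a classical model.

- If $F$ is constant, sample $C$, $D$ and $E$ in turn.
- If $E$ is constant, let $B$ carry $F$, and sample $D$ given $C$ and $F$.
- If $D$ is constant, let $A$ carry $F$, and sample $E$ given $C$ and $F$.
- If $C$ is constant, let $B$ carry $D$, and let $A$ carry a sample from $P(E|d)$ for each $d$. The node $F$ can then compute $D$ and $E$ and sample its own value given them. ∎

## V. Conclusion

We have shown that the gap in the last six-node causal structure needs only bits, whereas in larger structures the number of outcomes needed is not bounded by any polynomial in the number of nodes. For large $m$, the least alphabet size at which $H_m$ has a gap lies between $2^{\Omega(m^{1/25})}$ and $2^{O(m\log m)}$. Below the lower bound, $H_m$ has no post-quantum correlations either, because every distribution is classical. A method that examines only polynomially many outcomes per variable therefore cannot classify the gaps, or the inequality constraints, of all causal structures.

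The two bounds do not match, and we have not optimised the exponent $1/25$ or the constants. The lower bound applies only to large structures, so it does not locate the smallest one in which three values fail. Our quantum model also uses a growing number of Bell pairs, and we do not know whether this is necessary.
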